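# Which conjugate directions should an action constrained preconditioner keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action constrained (quNac) preconditioner is built from the conjugate directions of an earlier solve. When that solve is long, most directions must be discarded before the later ones are seen. We ask how much this costs. Measured by the condition number, it costs at most one column. We give a rule that runs alongside the conjugate gradient method, holds at most $2m+1$ directions and needs no further matrix-vector products. It returns $m+1$ columns whose preconditioner is, on every problem, at least as good as that of the best $m$-dimensional subspace of the whole Krylov space, chosen with full knowledge of the matrix. No spectral gap or tolerance is involved, and the memory cannot be reduced below $2m-1$. We then show that $m+1$ of the conjugate directions, left unmodified, raise the smallest eigenvalue to at least half of the optimum, and that one half is sharp. A variant applies to sequences of systems with fixed storage. All results are for exact arithmetic.

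## 1 Introduction

### 1.1 Motivation

Gower and Gondzio [8] precondition each system in a sequence with a quasi-Newton estimate. The estimate is constrained to invert the previous matrix on the conjugate directions of the previous solve. They use every direction, so their memory limit is also a cap on the number of inner iterations. They contrast this with Morales and Nocedal [16], who let the solver run and keep either the last few directions or an evenly spaced sample.

This leaves a question open. Suppose a solve takes $q$ steps and there is room for only $m\ll q$ directions. What should be kept, and how much is lost by having to decide during the run?

The usual aim is to keep approximate eigenvectors. An eigenvector, however, depends on all the directions, with coefficients that are unknown until the run ends. We avoid this difficulty by controlling the subspace that is *discarded*. It is enough that a certain indefinite quadratic form be nonnegative there. All maximal nonnegative subspaces of a form have the same dimension, so an early decision never has to be reversed. This leads to three results.

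1. If stored directions may be combined, one pass gives a condition number no larger than that of the best choice in hindsight, using one extra column (Theorem 3.3).
2. If they may only be kept or deleted, $2m+1$ directions give the optimal smallest eigenvalue. With $m+1$ directions we reach one half of it in hindsight, and a fixed fraction in one pass (Proposition 4.1 and Theorem 4.3).
3. If the preconditioner is rebuilt from a fixed initial estimate after each system, $m$ directions bring the direct quNac update within a factor two of its optimal smallest eigenvalue (Theorem 5.1).

### 1.2 Background

Let $Q,H\in\mathbb R^{n\times n}$ be symmetric positive definite. On $\mathbb R^n$, norms, orthogonality and complements refer to $\langle x,y\rangle=x^TQy$. The operator $A=HQ$ is self-adjoint and positive definite in this inner product.

We write $A_X$ for the compression of $A$ to a subspace $X$, and $V\ominus X$ for the orthogonal complement of $X$ in $V$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are in increasing order. The smallest interval containing the spectrum is $\mathcal I(\cdot)$, and $\kappa(\cdot)$ is the ratio of its upper to its lower endpoint.

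For a full rank sampling matrix $S$ with range $W$, put $\mathrm{proj}=S(S^TQS)^{-1}S^T$. The inverse quNac update of $H$ is

$$H_W=\omega\,\mathrm{proj}+(I-\mathrm{proj}\,Q)H(I-Q\,\mathrm{proj}).\tag{1}$$

It requires only $S$ and the action $QS$, and "holding a direction" will mean storing a column of each. The update in [8] has $\omega=1$. Other values $\omega>0$ amount to rescaling $H$ before the update.

The preconditioned conjugate gradient (PCG) method for $Qx=r_1$ starts from $p_1=Hr_1$ and computes

$$\rho_j=r_j^THr_j,\qquad \alpha_j=\frac{\rho_j}{p_j^TQp_j},\qquad r_{j+1}=r_j-\alpha_jQp_j,\qquad p_{j+1}=Hr_{j+1}+\frac{\rho_{j+1}}{\rho_j}p_j .$$

It stops, for any reason, after $q$ steps with $r_1,\dots,r_q\ne0$. Let $s_j=p_j/\|p_j\|$ and $V_j=\operatorname{span}\{s_1,\dots,s_j\}$. We use the standard facts [10] that the $s_j$ are orthonormal, that $r_i^THr_j=0$ for $i\neq j$, and that

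$$AV_{j-1}\subset V_j.\tag{2}$$

Since $Qs_i=(r_i-r_{i+1})/\sqrt{\alpha_i\rho_i}$, the matrix $T_j$ of $A_{V_j}$ in this basis is tridiagonal, with entries

$$t_{ii}=\frac{\rho_i+\rho_{i+1}}{\alpha_i\rho_i},\qquad t_{i,i+1}=-\sqrt{\frac{\rho_{i+1}}{\alpha_i\alpha_{i+1}\rho_i}} .$$

Thus $T_j$ is known after step $j$ from scalars alone. Its off-diagonal entries are nonzero, so interlacing is strict [17]:

$$\lambda_i(T_j)<\lambda_i(T_{j-1})<\lambda_{i+1}(T_j).\tag{3}$$

A *one-pass rule* starts from $U_0=\{0\}$. After step $j$ it holds a subspace $U_j\subset U_{j-1}+\operatorname{span}\{s_j\}$, chosen from the data of the first $j$ steps. Its output is $W=U_q$. The discarded spaces $X_j=V_j\ominus U_j$ are nested and lie in $W^\perp$.

### 1.3 Format of the paper

Section 2 bounds what any choice made in hindsight can achieve. Section 3 reaches this bound in one pass and shows that the memory used is nearly minimal. Section 4 treats unmodified directions, and Section 5 treats sequences of systems. Section 6 compares these rules with fixed sampling patterns.

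### 1.4 Prior work and connections

Formula (1) is also Mandel's balancing preconditioner [13] and the limited memory preconditioner of Gratton, Sartenaer and Tshimanga [9]. The latter analyse its spectrum and compare conjugate directions, Ritz vectors and eigenvectors as columns of $S$. The special role of the last conjugate direction appears in Erhel and Guyomarc'h [4].

Practical ways of collecting a subspace during a solve include sampling [11, 16], harmonic projection [18] and eigCG [19]. We know of no optimality guarantee for the preconditioners they produce.

The strongest related guarantee we know is due to Casulli, Kressner and Shao [2]. They compress a Lanczos basis while preserving $m$ eigenvectors to a given tolerance, using $m+O(\log(1/\mathrm{tol})\log(1/\mathrm{gap}))$ vectors. We do not compute eigenvectors. For raising the smallest eigenvalue, this reduces the overhead to one direction and removes both the tolerance and the gap.

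It is known that subspaces other than eigenspaces can attain the Courant–Fischer extremum. See Karlovitz [12], Melkman and Micchelli [14], and Floater et al. [6]. Van der Veen [20] uses an indefinite factorization to update low-rank approximations at a prescribed error level. In our setting the optimal level is unknown until the end of the run.

Among our tools, Lemma 3.1 is classical [1], and the case $X=\{0\}$ of Lemma 3.2 follows from Fan and Pall [5]. Section 4 uses the classical view of a tridiagonal matrix as a string of beads [7], and is close in spirit to the nodal decompositions in [14, 15]. Its threshold reduction follows the doubling technique of Charikar et al. [3].

## 2 The spectrum of a limited memory update

### 2.1 The last direction

Let $C=A_{V_q^\perp}$, whose spectrum is empty if $q=n$. The run does not reveal $C$. Keeping $s_q$ separates it from the part of the spectrum that we can control.

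**Lemma 2.1 (Decoupling).** *If $s_q\in W\subset V_q$ and $X=V_q\ominus W$, then*

$$\operatorname{spec}(H_WQ)=\{\omega\}\cup\operatorname{spec}(A_X)\cup\operatorname{spec}(C).$$

**Proof.** The orthogonal projector onto $W$ is $P=\mathrm{proj}\,Q$, and (1) gives

$$H_WQ=\omega P+(I-P)A(I-P).\tag{4}$$

We have $W^\perp=X\oplus V_q^\perp$. Since $X\subset V_{q-1}$, (2) gives $AX\subset V_q$. Hence $A_{W^\perp}=A_X\oplus C$. ∎

### 2.2 The best choice in hindsight

We compare against a class that is larger than the quNac updates. Call a symmetric positive definite $H'=H+E$ an *$(\ell,u)$-update from $V_q$* if

- $E$ has at most $\ell$ positive and at most $u$ negative eigenvalues, and
- $(Qx)^TE(Qx)=0$ for all $x\in V_q^\perp$.

Every $H_{W'}$ with $W'\subset V_q$ and $\dim W'\le m$ is an $(m,m)$-update, for any $\omega$. Indeed, by (4) the form $(Qx)^TE(Qx)$ vanishes on $W'^\perp$, which has codimension at most $m$. The class also contains the corrections $H+\sum_i c_iy_iy_i^T$ with $y_i\in V_q$ and at most $\ell$ positive and $u$ negative coefficients. The choice of $H'$ may depend on all of $Q$.

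Put $d=\ell+u$, and for $j\ge d+1$ define

$$a_j=\lambda_{\ell+1}(T_j),\qquad b_j=\lambda_{j-u}(T_j).$$

Then $a_j\le b_j$. By (3), $a_j$ strictly decreases and $b_j$ strictly increases with $j$. Let $\mathcal I_*$ be the smallest interval containing $[a_q,b_q]$ and $\operatorname{spec}(C)$.

**Proposition 2.2 (Benchmark).** *If $q\ge d+1$, every $(\ell,u)$-update $H'$ from $V_q$ satisfies $\mathcal I(H'Q)\supset\mathcal I_*$.*

**Proof.** We have $\langle x,H'Qx\rangle=\langle x,Ax\rangle+(Qx)^TE(Qx)$. The span of the lowest $\ell+1$ eigenvectors of $A_{V_q}$ contains a nonzero $x$ for which the last term is nonpositive. Therefore $\lambda_1(H'Q)\le a_q$. In the same way $\lambda_n(H'Q)\ge b_q$. On $V_q^\perp$ the last term vanishes, so each eigenvalue of $C$ is a Rayleigh quotient of $H'Q$. ∎

The bound on $\lambda_1(H'Q)$ did not use the restriction on negative eigenvalues of $E$.

## 3 An optimal one-pass update

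With all of $V_q$ in memory, we could reach $\mathcal I_*$ by keeping $s_q$ and $d$ extreme eigenvectors of $A_{V_{q-1}}$. We now reach it without storing $V_q$, and with $\max\{\ell,u\}+1$ columns.

### 3.1 Two lemmas on inertia

The first lemma lets us discard one direction per step.

**Lemma 3.1 (Extension).** *Let $f$ be a symmetric bilinear form on a finite-dimensional space $V$, with at most $d$ negative eigenvalues. Suppose $f$ is positive semidefinite on $X\subset V$ and $\dim V-\dim X>d$. Then there is $y\notin X$ such that $f$ is positive semidefinite on $X+\operatorname{span}\{y\}$.*

**Proof.** Write $V=V_+\oplus V_-$, where the summands are $f$-orthogonal, $f$ is positive semidefinite on $V_+$, and $\dim V_-\le d$. Let $\pi$ be the projection onto $V_+$ along $V_-$. Since $\dim\pi X<\dim V_+$, there is $y_0\in V_+\setminus\pi X$.

The quadratic $f(y,y)$ is nonnegative on $y_0+\pi X$, so it attains its minimum there at some $y$. Then $f(y,x)=f(y,\pi x)=0$ for all $x\in X$, and $f(y,y)\ge0$. Finally $\pi y=y\notin\pi X$, so $y\notin X$. ∎

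The second lemma lets one column serve both ends of the spectrum, without recovering anything already discarded.

**Lemma 3.2 (Pairing).** *Let $a<b$, and let $T$ be self-adjoint on $V$ with at most $\ell$ eigenvalues below $a$ and at most $u$ above $b$. Suppose the quadratic form of $(T-a)(b-T)$ is positive definite on $X\subset V$. Then there is $X'\supset X$, of codimension at most $\max\{\ell,u\}$ in $V$, with $\operatorname{spec}(T_{X'})\subset[a,b]$.*

**Proof.** Let $U=V\ominus X$. In orthonormal bases of $X$ and $U$, write

$$T=\begin{pmatrix}D&B^T\\B&R\end{pmatrix},\qquad M=(D-a)(b-D).$$

The hypothesis says $M\succ B^TB$. In particular $D-a$ and $b-D$ are positive definite. By Sylvester's law of inertia, the Schur complements

$$\Sigma_1=R-a-B(D-a)^{-1}B^T,\qquad \Sigma_2=b-R-B(b-D)^{-1}B^T$$

have at most $\ell$ and at most $u$ negative eigenvalues, respectively. Since $\|BM^{-1/2}\|_2<1$,

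$$\Sigma_1+\Sigma_2=(b-a)(I-BM^{-1}B^T)\succ0 .$$

Hence $U$ has a basis $\{y_i\}$ in which the forms $\Sigma_1$ and $\Sigma_2$ are $\operatorname{diag}(t_i)$ and $\operatorname{diag}(1-t_i)$. At most $\ell$ of the $t_i$ are negative, and at most $u$ exceed $1$.

Form as many disjoint pairs $(i,k)$ with $t_i<0$ and $t_k>1$ as possible. Let $Y$ be spanned by the $y_i$ with $t_i\in[0,1]$ and, for each pair, by

$$\sqrt{t_k-\tfrac12}\;y_i+\sqrt{\tfrac12-t_i}\;y_k .$$

Both forms take the value $(t_k-t_i)/2>0$ on this vector. The spanning vectors have disjoint supports in the basis $\{y_i\}$, so both forms are positive semidefinite on $Y$. The codimension of $Y$ in $U$ is at most $\max\{\ell,u\}$.

On $X'=X\oplus Y$, the forms of $T-a$ and $b-T$ have positive definite leading blocks and positive semidefinite Schur complements. Both are therefore positive semidefinite. ∎

### 3.2 The method

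For $j\ge d+1$ and $x\in V_{j-1}$, define

$$f_j(x)=\langle(A-a_j)x,(b_j-A)x\rangle .$$

By (2), its matrix $F_j$ is the leading block of order $j-1$ of $(T_j-a_j)(b_j-T_j)$. So $F_j$ is known after step $j$, and it has at most $d$ negative eigenvalues.

We assume $q\ge d+2$, since otherwise every direction fits in memory.

> **Algorithm 1: one-pass quNac.** After PCG step $j$:
>
> 1. If $j\le d+1$, set $X_j=\{0\}$.
> 2. If $d+1<j<q$, enlarge $X_{j-1}$ by one dimension to a subspace $X_j\subset V_{j-1}$ on which $f_j\ge0$.
> 3. If $j=q$, obtain $X_q\supset X_{q-1}$ from Lemma 3.2, applied to $A_{V_{q-1}}$ and $[a_q,b_q]$.
> 4. Hold an orthonormal basis $S$ of $U_j=V_j\ominus X_j$, together with $QS$.
>
> Output $W=U_q$.

**Theorem 3.3 (One-pass optimality).** *Algorithm 1 is a well defined one-pass rule. It holds at most $\ell+u+1$ directions, and $\dim W\le\max\{\ell,u\}+1$. For every $\omega\in[a_q,b_q]$ and every $(\ell,u)$-update $H'$ from $V_q$,*

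$$\mathcal I(H_WQ)\subset\mathcal I_*\subset\mathcal I(H'Q).$$

*In particular, with $\ell=u=m$,*

$$\kappa(H_WQ)\le\kappa(H_{W'}Q)\qquad\text{for every }W'\subset V_q\text{ with }\dim W'\le m .$$

**Proof.** We show by induction that, for $d+1\le j<q$,

$$X_j\subset V_{j-1},\qquad \dim X_j=j-d-1,\qquad f_j\ge0\text{ on }X_j.\tag{5}$$

This is trivial for $j=d+1$. Let $c_j$ and $h_j$ be the midpoint and half-length of $[a_j,b_j]$, so that

$$f_j(x)=h_j^2\|x\|^2-\|(A-c_j)x\|^2 .$$

Suppose (5) holds for $j-1$, where $d+2\le j\le q$. By (3),

$$h_j-h_{j-1}-|c_j-c_{j-1}|=\min\{a_{j-1}-a_j,\;b_j-b_{j-1}\}>0 .$$

For nonzero $x\in X_{j-1}$ it follows that

$$\|(A-c_j)x\|\le(h_{j-1}+|c_j-c_{j-1}|)\|x\|<h_j\|x\| .$$

Thus $f_j$ is positive definite on $X_{j-1}$.

If $j<q$, the codimension of $X_{j-1}$ in $V_{j-1}$ is $d+1$. Lemma 3.1 then supplies $X_j$, and (5) holds for $j$.

If $j=q$, then $X_{q-1}\subset V_{q-2}$, so $A$ and $A_{V_{q-1}}$ agree on $X_{q-1}$ by (2). The positivity of $f_q$ is therefore the hypothesis on $X$ in Lemma 3.2. By interlacing, $a_q<b_q$, and $T_{q-1}$ has at most $\ell$ eigenvalues below $a_q$ and at most $u$ above $b_q$. The lemma gives $X_q$ of codimension at most $\max\{\ell,u\}$ in $V_{q-1}$, with $\operatorname{spec}(A_{X_q})\subset[a_q,b_q]$.

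The $X_j$ are nested, so $U_j\subset U_{j-1}+\operatorname{span}\{s_j\}$, and the dimensions are as stated. Finally $s_q\in W$, so Lemma 2.1 and Proposition 2.2 give the two inclusions. ∎

The comparison with $H_{W'}$, for $W'\ne\{0\}$, also holds when both updates use $\omega=1$ as in [8], because both spectra then contain $1$. If only small eigenvalues matter, take $\ell=m$ and $u=0$. The algorithm then holds just $m+1$ directions.

**Implementation.** The discarded space is needed only through its coordinates. Let $Z$ and $N$ contain the coordinates, in $s_1,\dots,s_{j-1}$, of orthonormal bases of $U_{j-1}$ and $X_{j-1}$. The proof shows that $N^TF_jN\succ0$. The Schur complement

$$Z^TF_jZ-Z^TF_jN(N^TF_jN)^{-1}N^TF_jZ$$

has order $d+1$ and at most $d$ negative eigenvalues. If $y$ is its top eigenvector, then discarding $Sy$ carries out step 2.

This takes one Householder reflection of the columns of $S$ and $QS$, at a cost of $O(nd)$. Step 3 costs $O(nd^2)$, once. All other work is on matrices of order at most $q$, and no product with $Q$ or $H$ is added.

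The preconditioner can match exact eigenvector deflation before any eigenvector has converged. It is enough that the run has *counted* the outlying eigenvalues.

**Corollary 3.4 (Exact deflation bound).** *Suppose $T_{q-1}$ has $\ell$ eigenvalues below $\lambda_{\ell+1}(A)$ and $u$ eigenvalues above $\lambda_{n-u}(A)$. Then, in Theorem 3.3,*

$$\mathcal I(H_WQ)\subset[\lambda_{\ell+1}(A),\lambda_{n-u}(A)].$$

**Proof.** The compression of $A$ to $s_q^\perp$ is $A_{V_{q-1}}\oplus C$. By interlacing, it has at most $\ell$ eigenvalues below the stated interval and at most $u$ above it. All of these belong to $T_{q-1}$, so the interval contains $\operatorname{spec}(C)$. It contains $[a_q,b_q]$ by interlacing as well. ∎

### 3.3 The memory is nearly minimal

When $q=n$ and $\ell=u=m$, Algorithm 1 returns $W$ with

$$\dim W\le m+1,\qquad \operatorname{spec}(A_{W^\perp})\subset[\lambda_{m+1}(A),\lambda_{n-m}(A)].\tag{6}$$

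It holds about twice as many directions as it returns. This cannot be avoided, and retaining an exact eigenvector would cost far more.

**Proposition 3.5 (Memory).**

*(i) A one-pass rule that achieves (6) on every run with $q=n=3m+1$ holds at least $2m-1$ directions on some run.*

*(ii) Suppose that, on every run with $q=n$, the output of a one-pass rule contains the lowest eigenvector of $A$. Then the rule holds at least $n-1$ directions on some run.*

**Proof.** Take $H=I$, $r_1=e_1$, and $Q$ tridiagonal with nonzero off-diagonal entries. The run can be continued for $n$ steps, and $V_j=\operatorname{span}\{e_1,\dots,e_j\}$. Its first $j$ steps depend only on the first $j$ columns of $Q$.

(i) Let all off-diagonal entries equal a small $\varepsilon>0$, and let the diagonal be one of

$$D_1=\operatorname{diag}(2I_m,4I_m,3I_m,3),\qquad D_2=\operatorname{diag}(2I_m,4I_m,I_m,3).$$

The two runs share the discarded space $X_{2m}$. It lies in both final complements $W^\perp$, each of dimension at least $2m$.

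Choose a sequence $\varepsilon\to0$ along which these three subspaces have constant dimensions and converge. Call the limits $X$, $Y_1$ and $Y_2$, so that $X\subset Y_1\cap Y_2$. Passing to the limit in (6) gives

$$x^TD_1(D_1-3)x=0\ \text{ on }Y_1,\qquad x^TD_2(D_2-2)x\ge0\ge x^TD_2(D_2-3)x\ \text{ on }Y_2 .$$

Let $E_t$ be the eigenspace of $D_2$ for the eigenvalue $t$. Then $X\subset E_2\oplus E_4$, and the first relation gives $X\cap E_2=\{0\}$.

The space $L=Y_2\cap(E_1\oplus E_2)$ has dimension at least $4m-n=m-1$. The first inequality on $Y_2$ forces $L\subset E_2$, and the second gives $Y_2\cap E_4=\{0\}$. Thus $X\oplus L$ lies in $E_2\oplus E_4$ and meets $E_4$ trivially, so its dimension is at most $m$. Hence $\dim X\le1$, and $\dim U_{2m}\ge2m-1$.

(ii) Increase the last diagonal entry of $Q$. This leaves $X_{n-1}$ unchanged. It strictly increases $\lambda=\lambda_1(Q)$, because the corresponding eigenvector $y$ has a nonzero last component.

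Normalize $y_1=1$. The first $n-1$ rows of $Qy=\lambda y$ show that $y_i$ is a fixed polynomial in $\lambda$ of exact degree $i-1$. Each $x\in X_{n-1}$ satisfies $0=x^TQy=\lambda\,x^Ty$ for infinitely many $\lambda>0$, so $x=0$. ∎

## 4 Keeping the conjugate directions unchanged

We now restrict to $W=\operatorname{span}\{s_i:i\in J\}$ for an index set $J$. By the unravelling property in [8], the update with $\omega=1$ is then a sequence of ordinary BFGS updates, as in [16].

After step $j$, our index sets have the form $J=\{i_1<\dots<i_k<i_{k+1}=j\}$, and we put $i_0=0$. Let $T(i,i')$ be the principal submatrix of $T_j$ on the indices strictly between $i$ and $i'$. The compression of $A$ to the discarded space is the direct sum of the *blocks* $T(i_{t-1},i_t)$. Keeping a direction thus cuts the tridiagonal matrix in two.

### 4.1 Twice as many directions lose nothing

**Proposition 4.1 (Pruning).** *After each step $j$, add $j$ to $J$. If $j\ge d+1$, delete indices other than $j$, one at a time, as long as some deletion leaves every block with spectrum in $[a_j,b_j]$. Then $|J|\le2d+1$ after each step. If $q\geq d+1$ and $\omega\in[a_q,b_q]$, the output satisfies $\mathcal I(H_WQ)\subset\mathcal I_*$.*

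**Proof.** Adding $j$ creates only an empty block, and the intervals $[a_j,b_j]$ grow. So the condition on the blocks always holds, and Lemma 2.1 gives the last claim.

When no deletion is possible, each $T(i_{t-1},i_{t+1})$ with $1\le t\le k$ has an eigenvalue outside $[a_j,b_j]$. The direct sum of those with odd $t$ is a principal submatrix of $T_j$. By interlacing it has at most $d$ such eigenvalues. Hence $\lceil k/2\rceil\le d$. ∎

### 4.2 The same number of directions loses a constant

We turn to the smallest eigenvalue. Let $\mu(i,i')=\lambda_1(T(i,i'))$, with $\mu=\infty$ for an empty block. We need two definitions.

- $J$ is *$\tau$-good* if $\mu(i_{t-1},i_t)\ge\tau$ for $1\le t\le k+1$.
- $J$ is *$\tau$-tight* if, for $1\le t\le k$, there are indices $i_t^+$ with

$$i_t<i_t^+\le i_{t+1},\qquad \mu(i_{t-1},i_t^+)<\tau,\qquad \mu(i_t,i_t^+)\ge6\tau .$$

Goodness gives a lower bound for our preconditioner. Tightness gives an upper bound for its competitors.

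**Lemma 4.2 (Tight sets).** *If $J$ is $\tau$-tight and $k\ge1$, then $\lambda_k(T_j)<8\tau$. If moreover $i_t^+=i_t+1$ for every $t$, then $\lambda_k(T_j)<2\tau$.*

**Proof.** Identify $x=\sum_{i\le j}\xi_i\alpha_ip_i$ with the sequence $\xi$, and set $\xi_0=\xi_{j+1}=0$. Since $Qx=\sum_{i\le j+1}(\xi_i-\xi_{i-1})r_i$,

$$\|\xi\|^2=\sum_i\alpha_i\rho_i\xi_i^2,\qquad \mathcal E(\xi):=\langle x,Ax\rangle=\sum_i\rho_i(\xi_i-\xi_{i-1})^2.\tag{7}$$

For $1\le t\le k$, choose a unit vector $\xi^t$ supported in the open interval $(i_{t-1},i_t^+)$ with $\mathcal E(\xi^t)<\tau$. Taking absolute values does not increase $\mathcal E$, so we may assume $\xi^t\ge0$. Let $\xi=\sum_tc_t\xi^t$ with $\sum_tc_t^2=1$.

The difference $\xi_i^t-\xi_{i-1}^t$ vanishes unless $i\in(i_{t-1},i_t^+]$. Each $i$ lies in at most two of these intervals, so

$$\mathcal E(\xi)\le2\sum_tc_t^2\,\mathcal E(\xi^t)<2\tau .$$

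If every $i_t^+=i_t+1$, the supports are disjoint and $\|\xi\|=1$. The Courant–Fischer theorem then gives the second claim.

In general only consecutive supports overlap. For $t<k$, put $\eta^t=\min\{|c_t|\xi^t,|c_{t+1}|\xi^{t+1}\}$, which is supported in $(i_t,i_t^+)$. A squared difference of $\eta^t$ is at most the sum of the corresponding squared differences of its two arguments. The intervals $(i_t,i_t^+]$ are disjoint, so

$$6\tau\sum_t\|\eta^t\|^2\le\sum_t\mathcal E(\eta^t)\le\sum_tc_t^2\,\mathcal E(\xi^t)<\tau .$$

For $y\ge z\ge0$ we have $(y-z)^2\ge\frac12(y^2+z^2)-\frac32z^2$, because the difference of the two sides is $\frac12(y-2z)^2$. Applying this at each index gives

$$\|\xi\|^2\ge\tfrac12-\tfrac32\sum_t\|\eta^t\|^2\ge\tfrac14 .$$

Thus the $\xi^t$ span a $k$-dimensional space on which every Rayleigh quotient is below $8\tau$. ∎

For a $\tau$-good set $J$, define $\operatorname{thin}(J,\tau)$ as follows. Start at $i=0$. Repeatedly move to the largest $i'\in J$ with $i'>i$ and $\mu(i,i')\ge\tau$, until $j$ is reached, and retain the positive indices visited.

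The result is $\tau$-good. If $J$ was $6\tau$-good, the result is also $\tau$-tight, with $i_t^+$ the successor in $J$ of the retained index $i_t$.

> **Algorithm 2: selection of $m+1$ directions.**
>
> 1. After step $m+2$, let $J=\{1,\dots,m+2\}$, and take $\tau$ larger than every diagonal entry of $T_{m+2}$.
> 2. After each later step $j$, add $j$ to $J$. Delete $j-1$ if the resulting set is $\tau$-good.
> 3. In both cases, while $|J|>m+1$, set $\tau\leftarrow\tau/6$ and $J\leftarrow\operatorname{thin}(J,\tau)$.

**Theorem 4.3 (Selection).** *Let $m\ge1$, $q\ge m+2$ and $\omega=\theta:=\lambda_{m+1}(T_q)$. Let $H'$ be any $(m,u)$-update from $V_q$, with $u$ arbitrary.*

*(i) Some set of at most $m+1$ conjugate directions, independent of $H'$, gives $\lambda_1(H_WQ)\ge\frac12\lambda_1(H'Q)$.*

*(ii) Algorithm 2 retains at most $m+1$ directions after each step, and gives $\lambda_1(H_WQ)\ge\frac1{48}\lambda_1(H'Q)$.*

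*In both cases $\lambda_n(H_WQ)\le\lambda_n(A)$.*

**Proof.** The bound on $\lambda_n$ follows from (4). By the proof of Proposition 2.2, $\lambda_1(H'Q)$ is at most $\theta$ and at most every eigenvalue of $C$. By Lemma 2.1, it is enough to find sets that are $\theta/2$-good and $\theta/48$-good, respectively.

(i) Take $J=\operatorname{thin}(\{1,\dots,q\},\theta/2)$. Here $i_t^+=i_t+1$. If $k\ge1$, Lemma 4.2 gives $\lambda_k(T_q)<\theta$, so $k\le m$.

(ii) We claim that $J$ is always both $\tau$-good and $\tau$-tight. This holds initially, with $i_t^+=i_t+1$. In step 2, deleting $j-1$ leaves the existing $i_t^+$ valid. If $j-1$ cannot be deleted, we assign it the index $(j-1)^+=j$. Step 3 preserves both properties by the remark on thinning. Its loop ends, because thinning with $\tau\le\lambda_1(T_j)$ leaves only $j$.

Whenever $\tau$ is about to be reduced we have $k\ge m+1$, and so

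$$\theta\le\lambda_{m+1}(T_j)\le\lambda_k(T_j)<8\tau .$$

After the reduction, $\tau>\theta/48$. A reduction occurs at step $m+2$, so the final $\tau$ satisfies this bound. ∎

We have not tried to optimize the constant $48$. Section 6 shows that the constant $\frac12$ is sharp.

## 5 Sequences of systems

The comparisons above carry over to a nearby matrix. If $e^{-\delta}Q\preceq Q_+\preceq e^\delta Q$, then each eigenvalue of $H'Q_+$ is within a factor $e^{\delta}$ of the corresponding eigenvalue of $H'Q$, for every positive definite $H'$. Theorem 3.3 therefore gives $\kappa(H_WQ_+)\le e^{4\delta}\kappa(H'Q_+)$.

So far we have updated the preconditioner that was used in the run. Repeating this adds up to $m+1$ columns per system. The limited memory method of [8] instead updates an initial estimate $H_0$ afresh each time. The directions then need not tridiagonalize $H_0Q$, but Lemma 3.1 still applies.

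Fix $H_0\succ0$, and assume that $G_0=H_0^{-1}$ can be applied to vectors. This holds for the multiple of the identity used in [8]. Let $H_W^I$ be the update (1) of $H_0$ with $\omega=1$. The direct update and the quNac family are

$$H_W^D=\big(Q\,\mathrm{proj}\,Q+(I-Q\,\mathrm{proj})G_0(I-\mathrm{proj}\,Q)\big)^{-1},\qquad H_W^\phi=\phi H_W^D+(1-\phi)H_W^I,$$

with $0\le\phi\le1$.

Suppose the run is preconditioned by a member $H$ of this family, built from $m$ columns and an arbitrary earlier positive definite matrix. Then $H-H_0$ has rank at most $2m$. The Woodbury formula gives $G_0=H^{-1}+YMY^T$, where $Y$ and $M$ are known and $Y$ has at most $2m$ columns.

**Theorem 5.1 (Fixed storage).** *Let $q>m\ge1$. There is a one-pass rule that retains at most $m$ directions after each step, uses no further products with $Q$, and returns $W$ such that, for every $\phi\in[0,1]$,*

$$\lambda_1(H_W^\phi Q)\ge\frac12\max_{W'\subset V_q,\ \dim W'=m}\lambda_1(H_{W'}^DQ),\qquad \lambda_n(H_W^\phi Q)\le\max\{1,\lambda_n(H_0Q)\}.$$

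**Proof.** The PCG recurrence gives $H^{-1}p_j=\rho_j\sum_{k\le j}r_k/\rho_k$. Hence

$$p_i^TG_0p_j=\rho_i\rho_j\sum_{k\le\min\{i,j\}}\rho_k^{-1}+(Y^Tp_i)^TM(Y^Tp_j).$$

By recording the short vectors $Y^Tp_i$, we therefore know the matrix $\Gamma_j$ of the form $x^TG_0x$ in the basis $s_1,\dots,s_j$.

For $j>m$, let $\gamma_j$ be the $(m+1)$st largest eigenvalue of $\Gamma_j$. It is nondecreasing in $j$. The form

$$g_j(x)=\gamma_j\|x\|^2-x^TG_0x$$

has at most $m$ negative eigenvalues on $V_j$, and $g_j\ge g_{j-1}$ on $V_{j-1}$ for $j>m+1$. Starting from $X_m=\{0\}$, Lemma 3.1 gives nested spaces $X_j\subset V_j$ of dimension $j-m$ on which $g_j\ge0$. This defines the rule.

For a subspace $W'$, let $\nu(W')$ be the maximum of $x^TG_0x$ over $x\in W'^\perp$ with $\|x\|\le1$. Write $x\in W^\perp$ as $x_1+x_2$, with $x_1\in X_q$ and $x_2\in V_q^\perp$. Then

$$\sqrt{x^TG_0x}\le\sqrt{\gamma_q}\,\|x_1\|+\sqrt{\nu(V_q)}\,\|x_2\|\le\sqrt{\gamma_q+\nu(V_q)}\;\|x\| .$$

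Every $m$-dimensional $W'\subset V_q$ satisfies $\nu(W')\ge\nu(V_q)$ by inclusion, and $\nu(W')\ge\gamma_q$ by Courant–Fischer. Thus $\nu(W)\le2\nu(W')$.

Put $A_0=H_0Q$. As in (4),

$$(H_W^DQ)^{-1}=P+(I-P)A_0^{-1}(I-P).\tag{8}$$

So $\lambda_1(H_W^DQ)=1/\max\{1,\nu(W)\}$, and likewise for $W'$. This proves the lower bound for $\phi=1$.

The inequality $\|x\|^4\le\langle x,A_0x\rangle\langle x,A_0^{-1}x\rangle$ on $W^\perp$ gives $\lambda_1(H_W^IQ)\ge\lambda_1(H_W^DQ)$. For $\phi=0$ and $\phi=1$, the upper bound follows from (4) and (8). Both bounds pass to convex combinations. ∎

## 6 Examples and fixed sampling patterns

Up to signs, every positive definite tridiagonal $T$ with nonzero off-diagonal entries occurs as $T_n$. To see this, take $Q=I$, $H=T$ and $r_1=T^{-1}e_1$, so that $s_j=\pm e_j$. The two examples below have $q=n$.

**Sharpness of one half.** Let $T$ consist of $m$ diagonal blocks

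$$\begin{pmatrix}1&1-\delta\\1-\delta&1\end{pmatrix}$$

and a final diagonal entry $2$, joined by off-diagonal entries $\varepsilon\ll\delta\ll1$. Then $\theta=\lambda_{m+1}(T)$ is arbitrarily close to $2$. Deflating the lowest $m$ eigenvectors, with $\omega=\theta$, attains this value.

If any of the first $2m$ conjugate directions is omitted, that direction has Rayleigh quotient $1$, so $\lambda_1(H_WQ)\le1$. Among sets containing the last direction, a constant above $\frac12$ therefore requires $2m+1$ directions. At exactly that size, Proposition 4.1 with $\ell=m$ and $u=0$ gives the constant $1$.

**No fixed pattern has a guarantee.** Suppose $J$ is prescribed in advance and omits $i$. Let $T$ be nearly diagonal, with $t_{ii}=\delta$ and all other diagonal entries equal to $1$. Then $\lambda_1(H_WQ)\le\delta$. Keeping $s_i$ alone, with $\omega=1$, gives a value close to $1$.

Even spacing does have a guarantee when the run is regular.

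**Proposition 6.1 (Even spacing).** *Suppose $\alpha_t\le\bar\alpha$ and $\rho_t\le K\rho_e$ for all $1\le e\le t\le q$. If consecutive elements of $\{0\}\cup J$ differ by at most $L$, then $J$ is $\tau$-good with $\tau=2/(K\bar\alpha L^2)$.*

**Proof.** Let $\xi$ be supported in a block $(i,i')$. Since $\xi_i=0$, the Cauchy–Schwarz inequality and (7) give

$$\xi_t^2\le\mathcal E(\xi)\sum_{e=i+1}^t\rho_e^{-1}\le\mathcal E(\xi)\,\frac{K(t-i)}{\rho_t} .$$

Multiplying by $\alpha_t\rho_t$ and summing over $0<t-i<L$ gives $\|\xi\|^2\le\frac12K\bar\alpha L^2\,\mathcal E(\xi)$. ∎

Keeping the last $m+1$ directions, by contrast, leaves the whole block $T_{q-m-1}$ intact. For example, let $T_q=\operatorname{tridiag}(-1,2,-1)$ with $q=(m+1)L$. The smallest block eigenvalue is

$$4\sin^2\frac{\pi}{2L}\quad\text{for even spacing},\qquad 4\sin^2\frac{\pi}{2(q-m)}\quad\text{for the last directions}.$$

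The first value exceeds $\lambda_{m+1}(T_q)$, so even spacing reaches the benchmark for the smallest eigenvalue here. The second is smaller by a factor that tends to $(m+1)^2$ as $L\to\infty$. This quantifies the difference between the two strategies of [16].

## 7 Conclusion

For the condition number of a quNac preconditioner, storing the Krylov basis is worth no more than one extra column. A single pass reaches the hindsight benchmark on every problem, with working memory within two directions of the minimum. Unmodified conjugate directions are nearly as effective, provided the scalars of the run decide which ones are kept.

These guarantees concern the endpoints of the spectrum, and they do not imply an optimal iteration count for each right-hand side. They also rely on exact conjugacy, and we have not analysed or tested the effect of rounding errors. For sequences with fixed storage, Theorem 5.1 compares with the best direct update. Whether a constant factor is possible against the best inverse update remains open.
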